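# A Short Proof of the Exponential Convergence of Backward Reachable Sets Under an Interior Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time linear system with additive disturbances, whose safe set and disturbance set are compact and convex. Liu and Ozay proved that if a nonempty compact convex robust controlled invariant set (RCIS) lies in the interior of one of its backward reachable sets, then these sets approach the maximal RCIS exponentially fast in Hausdorff distance. We give a short, self-contained proof under the same hypotheses. One induction shows that the distance to the maximal RCIS contracts, which gives convergence and its rate together. The constants are explicit, and the contraction factor is attained in examples.

## I. Introduction

Robust controlled invariant sets (RCISs) certify that a system can meet its constraints forever, whatever the disturbances. The maximal RCIS is usually hard to compute, so a small RCIS is often enlarged by repeated backward reachability [1], [2]. Each iterate of this *inside-out* algorithm is again an RCIS. In model predictive control with an invariant terminal set, the same iterates describe how the feasible region grows with the horizon.

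In both uses, one wants to know how much of the maximal RCIS is missing after $k$ steps. For systems without disturbances, convergence is established under controllability or stabilizability assumptions in [1], [3], [4], and Cwikel and Gutman [5] obtain a rate in the controllable case. Liu and Ozay [6] allow additive disturbances. For compact convex data, they prove exponential convergence whenever some iterate contains the initial set in its interior. Their proof first identifies the limit of the iterates and then derives the rate by a separate argument. It uses four auxiliary theorems, six lemmas, a fixed-point theorem and a cancellation law for convex sets. We know of no simpler proof in the literature.

The contribution of this note is a proof of the full theorem of [6] from one elementary lemma and one induction. The idea is that a fixed convex combination of an iterate and the maximal RCIS lies in a later iterate. A fixed fraction of the remaining gap is therefore closed in a fixed number of steps. The ingredients of this inclusion already occur in [6], where they serve to identify the limit. Our observation is that the inclusion gives the rate directly, so the rest of that proof can be dropped. The argument follows a classical pattern for monotone concave operators [7], [8], but it invokes no outside result.

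Section II fixes the setting. The theorem is stated in Section III and proved in Section IV. Section V evaluates the bound on an example, Section VI compares the proof with earlier ones, and Section VII concludes.

**Notation:** Fix any norm $\|\cdot\|$ on $\mathbb R^n$, with closed unit ball $\mathbb B$; the norm in [6] is the Euclidean one. For sets $X,Y$ and a scalar $a$, write $X+Y=\{x+y\mid x\in X,\ y\in Y\}$ and $aX=\{ax\mid x\in X\}$. The interior of $X$ is $\operatorname{int}(X)$. Put $d(y,X)=\inf_{x\in X}\|y-x\|$. We need the Hausdorff distance only for nonempty nested sets $X\subseteq Y$, where it equals $d(X,Y)=\sup_{y\in Y}d(y,X)$.

## II. Preliminaries

The system is

$$x(t+1)=Ax(t)+Bu(t)+Ew(t), \tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $w\in D\subseteq\mathbb R^l$. The pair $(x,u)$ must remain in a *safe set* $S_{xu}\subseteq\mathbb R^{n+m}$, whose projection onto the state space is denoted by $S_x$.

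**Assumption 1.** Both $S_{xu}$ and $D$ are nonempty compact convex sets.

**Definition 1.** The *one-step backward reachable set* of $X\subseteq\mathbb R^n$ is

$$\operatorname{Pre}(X)=\{x\mid \exists u:\ (x,u)\in S_{xu}\ \text{ and }\ Ax+Bu+Ew\in X\ \text{ for all } w\in D\}.$$

**Definition 2.** A set $C$ is an *RCIS* if $C\subseteq\operatorname{Pre}(C)$. The *maximal RCIS* $C_{\max}$ is the union of all RCISs.

The operator $\operatorname{Pre}$ is monotone: $X\subseteq Y$ implies $\operatorname{Pre}(X)\subseteq\operatorname{Pre}(Y)$. Every RCIS $C$ therefore satisfies $C\subseteq\operatorname{Pre}(C)\subseteq\operatorname{Pre}(C_{\max})$. Taking the union over $C$ gives

$$C_{\max}\subseteq\operatorname{Pre}(C_{\max})\subseteq S_x. \tag{2}$$

**The inside-out algorithm** starts from an RCIS $C_0$ and computes its *$k$-step backward reachable sets* by $C_{k+1}=\operatorname{Pre}(C_k)$. Applying $\operatorname{Pre}$ repeatedly to $C_0\subseteq C_1$ gives $C_k\subseteq C_{k+1}$. Thus each $C_k$ is an RCIS, and

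$$C_0\subseteq C_1\subseteq C_2\subseteq\cdots\subseteq C_{\max}. \tag{3}$$

The question we address is the following.

> *If $C_0$ has grown in every direction after $k_0$ steps, by what factor must $d(C_k,C_{\max})$ shrink over any $k_0$ consecutive steps?*

## III. Main Result

An instance of the scalar example in [6, Example 1] shows the mechanism.

**Example 1.** Let $\alpha>1$ and $x(t+1)=\alpha x(t)+u(t)+w(t)$, with $|x|\le2$, $|u|\le2\alpha-1$ and $|w|\le1$. For $p\in[1,2]$,

$$\operatorname{Pre}([-p,p])=[-p',p'],\qquad p'=2-(2-p)/\alpha .$$

Hence $C_{\max}=[-2,2]$, and the RCIS $C_0=[-1,1]$ has iterates $C_k=(2-\alpha^{-k})[-1,1]$. They satisfy

$$C_{k+1}=\alpha^{-1}C_k+(1-\alpha^{-1})C_{\max}.$$

Each step averages the current set with $C_{\max}$, and so multiplies the gap by $\alpha^{-1}$.

In general such an identity weakens to an inclusion, which is still enough to prove the following form of [6, Theorem 1].

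**Theorem 1.** *Let Assumption 1 hold. Let $C_0$ be a nonempty compact convex RCIS such that $C_0\subseteq\operatorname{int}(C_{k_0})$ for some $k_0\ge1$. Then there are numbers $0<\epsilon<r$ with*

$$C_0+\epsilon\mathbb B\subseteq C_{k_0},\qquad C_{\max}\subseteq C_0+r\mathbb B. \tag{4}$$

*For any such numbers, put $a=1-\epsilon/r\in(0,1)$. Then, for all $k\ge0$,*

$$d(C_{k+k_0},C_{\max})\le a\,d(C_k,C_{\max}), \tag{5}$$

$$d(C_k,C_{\max})\le r\,a^{\lfloor k/k_0\rfloor}. \tag{6}$$

*In particular, $C_k\to C_{\max}$ in Hausdorff distance, and $d(C_{N_0+kN},C_{\max})\le ca^k$ for all $k\ge0$, with $N_0=0$, $N=k_0$ and $c=r$.*

The last sentence contains the whole conclusion of [6, Theorem 1]. The hypotheses are the same, with nonemptiness left implicit there. The factor $a$ in (5) cannot be lowered in general: in Example 1, for any $k_0$, the choice $r=1$, $\epsilon=1-\alpha^{-k_0}$ gives equality for all $k$.

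The constants can be found without knowing $C_{\max}$. By (2), any $r>\epsilon$ with $S_x\subseteq C_0+r\mathbb B$ will do. Suppose that $C_0$ is a polytope and $C_{k_0}=\{x\mid H_i^\top x\le h_i,\ i=1,\dots,s\}$ with all $H_i\ne0$. Then the largest admissible $\epsilon$ is

$$\epsilon=\min_{1\le i\le s}\frac{h_i-\max_{x\in C_0}H_i^\top x}{\|H_i\|_*},$$

where $\|\cdot\|_*$ is the dual norm. This requires one linear program per inequality.

## IV. Proof of the Main Result

The dynamics enter only through the concavity of $\operatorname{Pre}$.

**Lemma 1.** *If $S_{xu}$ is convex, then for all $X_1,X_2\subseteq\mathbb R^n$ and $a\in(0,1)$,*

$$a\operatorname{Pre}(X_1)+(1-a)\operatorname{Pre}(X_2)\subseteq\operatorname{Pre}\big(aX_1+(1-a)X_2\big).$$

*Proof.* For $i=1,2$, take $x_i\in\operatorname{Pre}(X_i)$ with an input $u_i$ as in Definition 1. The pair $(x,u)=a(x_1,u_1)+(1-a)(x_2,u_2)$ lies in $S_{xu}$. For each $w\in D$,

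$$Ax+Bu+Ew=a(Ax_1+Bu_1+Ew)+(1-a)(Ax_2+Bu_2+Ew),$$

which lies in $aX_1+(1-a)X_2$. ∎

*Proof of Theorem 1.* The number $\epsilon$ in (4) exists because the compact set $C_0$ lies in the open set $\operatorname{int}(C_{k_0})$. Every sufficiently large $r$ works because $C_0$ is nonempty and $C_{\max}$ is bounded, by (2).

We show by induction that

$$aC_k+(1-a)C_{\max}\subseteq C_{k+k_0}\qquad\text{for all }k\ge0. \tag{7}$$

For $k=0$, use (4), the convexity of $C_0$ and $(1-a)r=\epsilon$:

$$aC_0+(1-a)C_{\max}\subseteq aC_0+(1-a)C_0+\epsilon\mathbb B=C_0+\epsilon\mathbb B\subseteq C_{k_0}.$$

If (7) holds for $k$, then (2), Lemma 1 and monotonicity give, in that order,

$$
\begin{aligned}
aC_{k+1}+(1-a)C_{\max}&\subseteq a\operatorname{Pre}(C_k)+(1-a)\operatorname{Pre}(C_{\max})\\
&\subseteq\operatorname{Pre}\big(aC_k+(1-a)C_{\max}\big)\\
&\subseteq\operatorname{Pre}(C_{k+k_0})=C_{k+1+k_0}.
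\end{aligned}
$$

Now let $y\in C_{\max}$ and $x\in C_k$. By (7), the point $ax+(1-a)y$ belongs to $C_{k+k_0}$, so

$$d(y,C_{k+k_0})\le\|y-ax-(1-a)y\|=a\|y-x\|.$$

Taking the infimum over $x$ and then the supremum over $y$ proves (5). Finally, (3) and (4) give $d(C_j,C_{\max})\le r$ for $0\le j<k_0$, and iterating (5) from these indices proves (6). ∎

## V. Numerical Example

The following planar system can be solved by hand:

$$x_1(t+1)=x_2(t),\qquad x_2(t+1)=2x_1(t)+u(t)+w(t).$$

Take $S_{xu}=[-3,3]^3$, $D=[-1,1]$ and the maximum norm. Write $R(p,q)=[-p,p]\times[-q,q]$, with $p,q\in[1,3]$. All successors of $(x,u)$ lie in $R(p,q)$ exactly when $|x_2|\le p$ and $|2x_1+u|\le q-1$. Therefore

$$\operatorname{Pre}(R(p,q))=R(1+q/2,\ p). \tag{8}$$

The RCIS $C_0=R(1,1)$ gives $C_1=R(3/2,1)$ and $C_2=R(3/2,3/2)$. The interior condition first holds at $k_0=2$, with $\epsilon=1/2$, and the state constraints allow $r=2$. After only two iterations, Theorem 1 thus certifies

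$$d(C_k,C_{\max})\le2\,(3/4)^{\lfloor k/2\rfloor}\qquad\text{for all }k\ge0.$$

For comparison, (8) shows that $R(2,2)$ is an RCIS. Applying $\operatorname{Pre}$ to (2) $2j$ times gives $C_{\max}\subseteq R(2+2^{-j},2+2^{-j})$ for every $j$. Hence $C_{\max}=R(2,2)$, and (8) yields $d(C_k,C_{\max})=2^{-\lfloor k/2\rfloor}$. With the best radius $r=1$, the bound (6) is an equality at every step.

## VI. Discussion

The closest work is the original proof by Liu and Ozay [6]. It has four stages.

1. A stationary point is obtained from a fixed-point theorem [9] and moved to the origin.
2. The limit $C_\infty=\bigcup_kC_k$ is analyzed through compactness and covering arguments.
3. The closure of $C_\infty$ is shown to be $C_{\max}$, using the order cancellation law [10].
4. A scaled copy of $C_{\max}$ is shown to be contractive over several steps, and a recursion on scale factors gives the rate.

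Our proof takes two things from [6]. Lemma 1 is the convex-combination case of Lemmas 1 and 3 there. Also, the proof of Theorem 3 there places a convex combination of $C_0$ and $C_{\max}$ inside some iterate and propagates it by $\operatorname{Pre}$. An inclusion of the form (7), with an unspecified shift, is thus implicit in [6]. That proof then takes the union over $k$, which loses the rate.

What we add is to derive (7) straight from the hypothesis and to read it, at finite $k$, as the contraction (5). No stationary point, limit set, cancellation law or contractive set is then needed. We do not even need to know that $C_{\max}$, or $C_k$ for $k\ge1$, is closed or convex. The later rate estimate of Liu and Ozay for systems with preview [11] is again based on scaled contractive sets.

The pattern of the argument goes back to the work of Krasnosel'skii [7] and Du [8] on monotone concave operators. Du's theorem gives convergence of the iterates of a monotone concave self-map $T$ of an order interval $[v_1,v_2]$ in a normally ordered Banach space, provided that $Tv_1\ge v_1+\delta(v_2-v_1)$ for some $\delta\in(0,1)$. See [12, Theorem 7.1.3] for the finite-dimensional case. The case $k=0$ of (7) is the analogue of this condition for sets ordered by inclusion, with $T=\operatorname{Pre}^{k_0}$, $v_1=C_0$, $v_2=C_{\max}$ and $\delta=1-a$.

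## VII. Conclusion

For compact convex data satisfying the interior condition, the convergence theorem of Liu and Ozay follows from the single inclusion (7). The proof also supplies valid constants from $C_0$, $C_{k_0}$ and the safe set alone; estimating such constants was left as future work in [6].

The argument uses the linearity of (1) only in Lemma 1, and there only for one disturbance value at a time. Theorem 1 therefore holds, with the same hypotheses on $C_0$ and the same proof, for systems $x(t+1)=A(w(t))x(t)+B(w(t))u(t)+e(w(t))$. Here $D$ may be any nonempty set, and $S_{xu}$ any convex set with bounded projection $S_x$.

## References

[1] E. De Santis, M. D. Di Benedetto and L. Berardi, "Computation of maximal safe sets for switching systems," *IEEE Trans. Automatic Control*, 49(2):184–195, 2004.

[2] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Automatic Control*, 62(7):3665–3670, 2017.

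[3] P.-O. Gutman and M. Cwikel, "An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Automatic Control*, 32(3):251–254, 1987.

[4] M. Schulze Darup and M. Mönnigmann, "On general relations between null-controllable and controlled invariant sets for linear constrained systems," *Proc. 53rd IEEE Conference on Decision and Control*, pp. 6323–6328, 2014.

[5] M. Cwikel and P.-O. Gutman, "Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Automatic Control*, 31(5):457–459, 1986.

[6] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726, 2022.

[7] M. A. Krasnosel'skii, *Positive Solutions of Operator Equations*. Noordhoff, 1964.

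[8] Y. Du, "Fixed points of increasing operators in ordered Banach spaces and applications," *Applicable Analysis*, 38:1–20, 1990.

[9] P. Caravani and E. De Santis, "Doubly invariant equilibria of linear discrete-time games," *Automatica*, 38(9):1531–1538, 2002.

[10] J. Grzybowski and R. Urbański, "Order cancellation law in the family of bounded convex sets," *J. Global Optimization*, 77(2):289–300, 2020.

[11] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[12] T. J. Sargent and J. Stachurski, *Dynamic Programming: Finite States*, arXiv:2401.10473, 2024.
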